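# Cluster and population level treatment allocation programs with unmeasured unit-level confounders: sharp large-cluster bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadogeorgou, Mealli and Zigler evaluate programs that set the average propensity of treatment in a cluster of interfering units, or its distribution across clusters, and let units select themselves into treatment. Their estimators require all confounders to be measured. We ask what can be learned when none is. We keep their logistic model with an exogenous cluster intercept, take the unit covariates to be independent and identically distributed, and assume that a cluster's mean outcome is bounded and monotone in treatment. Confounding may be arbitrarily strong. Under smoothness conditions, the distribution of treatment coverage and the regression of the outcome on coverage confine the mean outcome of a program to a set that shrinks with the cluster size $n$. For a regression with positive slope, its width has exact order $n^{-1/3}$ for a cluster-level program and $n^{-1/2}$ for a population-level program with a smooth density, and we obtain both constants. With $N$ clusters, the minimax errors have order $\min(N,n)^{-1/3}$ and $\min(N,n)^{-1/2}$. Without monotonicity the widths do not tend to zero. Even with it, direct and indirect effects have no uniformly consistent estimator.

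## 1 Introduction

Under partial interference, the outcome of a unit may respond to any treatment in its own cluster (Sobel, 2006; Hudgens and Halloran, 2008). Causal effects then compare ways of allocating treatment. Tchetgen Tchetgen and VanderWeele (2012) studied allocations that treat units independently with a common probability. Papadogeorgou, Mealli and Zigler (2019), hereafter PMZ, pointed out that a regulator seldom has such control: an incentive changes how many power plants install an emission control, but the plants decide which ones do. Their *cluster-level* programs move the intercept of a logistic propensity score until the cluster-average propensity equals $\alpha$. Their *population-level* programs draw $\alpha$ from a distribution $F$.

PMZ obtain $N^{-1/2}$-consistent estimators from $N$ clusters, assuming that every confounder is recorded. The related estimators of Barkley et al. (2020), and the efficient estimators of Park and Kang (2022) and Lee, Zeng and Hudgens (2025), make the same assumption. Yet under a PMZ program with the true slopes, units select themselves as they do in the data. This suggests that one could simply compare clusters with different observed coverage.

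The idea of using variation between groups as an instrument is old (Brookhart and Schneeweiss, 2007; Angrist, 2014). In linear models, regression on means of groups of size $n$ has bias of order $1/n$ (Deaton, 1985). With an observed instrument and no interference, policies that shift uptake can be evaluated under self-selection (Heckman and Vytlacil, 2001). With interference, Imai, Jiang and Malani (2021) and DiTraglia et al. (2023) use randomized offers and restrict the form of the spillovers. Manski (2013) derives bounds from monotone interactions, and VanderWeele, Tchetgen Tchetgen and Halloran (2014) develop sensitivity analyses. We know of no earlier result that gives the identified set as a function of cluster size when the instrument is latent, confounding is unrestricted in strength, and there is no exposure mapping.

We find this set to first order for both kinds of program, assuming an exogenous intercept, independent and identically distributed (i.i.d.) unit covariates, monotone outcomes and a smooth observed distribution. The upper bounds show that in large clusters the mean outcome of a program can be estimated with no covariates at all. The lower bounds give the exact price, which is of order $n^{-1/3}$ at the cluster level and $n^{-1/2}$ at the population level. They come from models with identical observed distributions, so no number of clusters overcomes them.

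In §2 we give the model and estimands. Bounds for the two kinds of program are in §3 and §4, and minimax estimation is in §5. In §6 we show that the results extend neither to non-monotone outcomes nor to direct and indirect effects. Limitations are discussed in §7, and proofs are in the appendices.

## 2 Estimands under partial interference with unmeasured covariates

There are $N$ i.i.d. clusters of $n$ units, and we omit the cluster index. Let $\mathbf A\in\{0,1\}^n$ be the treatment vector and $S=|\mathbf A|$ the number treated. Unit $j$ has covariates $L_j$ and potential outcomes $Y_j(\mathbf a)\in[0,1]$. Write $\overline Y(\mathbf a)=n^{-1}\sum_jY_j(\mathbf a)$ and $\overline Y=\overline Y(\mathbf A)$. Only $\mathbf A$ and $\mathbf Y=\mathbf Y(\mathbf A)$ are recorded.

***2.1 The observed treatment allocation.***

**Assumption 1.** *Exogenous intercept.* $L_1,\dots,L_n$ are i.i.d., and the intercept $b$ is independent of $(\mathbf L,\mathbf Y(\cdot))$. Given $(b,\mathbf L,\mathbf Y(\cdot))$, the treatments are independent and $A_j=1$ with probability $\operatorname{expit}(b+\eta_j)$, where $\eta_j=\eta(L_j)$.

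The function $\eta$ and the distributions of $L_j$ and $b$ are unknown and may change with $n$. PMZ use linear $\eta$ and Gaussian $b$.

**Assumption 2.** *Monotonicity.* $\overline Y(\mathbf a)\le\overline Y(\mathbf a')$ whenever $\mathbf a\le\mathbf a'$ coordinatewise.

For an outcome that treatment reduces, replace $Y$ by $1-Y$. Outcomes may otherwise depend in any way on all treatments and covariates in the cluster.

***2.2 Average potential outcome under a program.*** The cluster-level program $P_{\alpha,L}$ treats units independently with probabilities $\operatorname{expit}(\xi^\alpha+\eta_j)$, where $\xi^\alpha$ makes their average equal to $\alpha\in(0,1)$. Define
$$\mu(\alpha)=E\sum_{\mathbf a}\overline Y(\mathbf a)P_{\alpha,L}(\mathbf a),\qquad \mu(F)=\int\mu(\alpha)\,dF(\alpha).$$
Contrasts of these quantities are overall effects. Throughout, $\alpha$ and $F$ are fixed. The distribution $F$ has a density $f$ that is continuously differentiable on a compact interval $J\subset(0,1)$ and zero outside $J$.

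***2.3 The regression on coverage.*** Let $\pi_k=P(S=k)$ and $m_k=E(\overline Y\mid S=k)$. The unadjusted counterparts of the estimands are
$$\tilde\mu(\alpha)=m_{\lfloor n\alpha\rfloor},\qquad\tilde\mu(F)=\int\tilde\mu(\alpha)\,dF(\alpha).$$
The next two assumptions concern only the observed distribution.

**Assumption 3.** *Variation in coverage.* $\pi_k=\int_0^1\binom nk u^k(1-u)^{n-k}h(u)\,du$ for a fixed bounded density $h$ that is positive and twice continuously differentiable on $(0,1)$.

**Assumption 4.** *Smooth regression.* There is a continuously differentiable $m:[0,1]\to(0,1)$ with $m'>0$ such that, as $n\to\infty$, $m_0\to m(0)$ and $\max_{1\le k\le n}|n(m_k-m_{k-1})-m'(k/n)|\to0$.

Let $\mathcal I_n(\alpha)$ and $\mathcal I_n(F)$ be the sets of values of $\mu(\alpha)$ and $\mu(F)$ over all models that satisfy Assumptions 1 and 2 and produce the given $(\pi_k,m_k)_{k=0}^n$.

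Our lower bounds use only *threshold models*. In these, all units share the outcome $I(|\mathbf a|\ge K)$, the law of $K$ given $\mathbf L$ is symmetric in the units, and $b$ is a constant multiple of $\operatorname{logit}B$ with $B\sim h$. Threshold models with the same $(\pi_k,m_k)$ have the same law of $(\mathbf A,\mathbf Y)$. If $h$ is logit-normal, their intercept is Gaussian.

## 3 Bounds for the cluster-level estimand

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 1.** *Under Assumptions 3 and 4, the infimum and supremum of $\mathcal I_n(\alpha)$ are*
$$\tilde\mu(\alpha)\mp\{1+o(1)\}\left\{\frac{3\,m'(\alpha)\,\kappa^2}{n}\right\}^{1/3},\qquad\kappa=\varphi\big(\Phi^{-1}(m(\alpha))\big).$$
*The same holds if only threshold models are allowed.*

To see where the exponent comes from, order the units by the incentive at which each would adopt treatment. A cluster is observed with $k$ treated units when its intercept falls in the $k$th gap of this ordering. Clusters observed at count $k$ therefore over-represent long gaps, as in the waiting-time paradox, whereas a program brings every cluster to about that count. Monotonicity lets us average over $M$ neighboring counts. This reduces the selection bias to order $M^{-1/2}$ but moves the regression by order $M/n$, and the two balance at $M=n^{2/3}$.

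For less variable outcomes the bound improves. If $\operatorname{Var}(\overline Y\mid S=k)\le\sigma^2$ for all $k$ and a fixed $\sigma>0$, then $\mu(\alpha)$ also lies between the displayed limits with $\sigma$ in place of $\kappa$ (Appendix B).

## 4 Bounds for the population-level estimand

Let $\mathbb B$ be a standard Brownian bridge, and let $T\in[0,1]$ satisfy $P(T\le t)=m(t)$ for $0\le t<1$. Define
$$\mathbb G(t)=\int_t^1f(u)\Big\{d\mathbb B(u)+\frac{h'(u)}{h(u)}\mathbb B(u)\,du\Big\},\qquad\mathcal F=\sup E\,\mathbb G(T),$$
where the supremum is over all couplings of $\mathbb B$ and $T$. This is Fernique's functional of the Gaussian process $\mathbb G$ (Fernique, 1981; van Handel, 2025).

**Theorem 2.** *Under Assumptions 3 and 4, $0<\mathcal F<\infty$, and the infimum and supremum of $\mathcal I_n(F)$ are*
$$\tilde\mu(F)\mp\{\mathcal F+o(1)\}\,n^{-1/2}.$$
*The same holds if only threshold models are allowed.*

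PMZ form their population-level programs by restricting the observed distribution of coverage to a range of quantiles. The analogue here is $f\propto h$ on $J$. In that case $\mathbb G(t)+f(t)\mathbb B(t)$ is constant on $J$, so $\mathcal F\le(\max f)\,E\max\mathbb B=(\max f)\sqrt{\pi/8}$.

## 5 Estimating the average potential outcome without covariates

Let $\nu=\min(N,n)$. Let $\widehat m(C)$ be the average of $\overline Y$ over clusters with $S/n\in C$, or zero if there are none. Split $J$ into $\lceil\sqrt\nu\,\rceil$ equal intervals $C_l$, and set
$$\widehat\mu(\alpha)=\widehat m\big([\alpha-\nu^{-1/3},\alpha+\nu^{-1/3}]\big),\qquad\widehat\mu(F)=\sum_lF(C_l)\,\widehat m(C_l).$$
Fix $\Lambda\ge1$. Let $\mathcal P_n$ be the class of models satisfying Assumptions 1–3 and $|m_k-m_{k-1}|\le\Lambda/n$ for $1\le k\le n$.

**Theorem 3.** *For all sufficiently large $\nu$, with infima over all estimators,*
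$$\inf_{\widehat\mu}\sup_{\mathcal P_n}E|\widehat\mu-\mu(\alpha)|\asymp\nu^{-1/3},\qquad\inf_{\widehat\mu}\sup_{\mathcal P_n}E|\widehat\mu-\mu(F)|\asymp\nu^{-1/2}.$$
*The constants depend only on $h$, $\Lambda$, and $\alpha$ or $F$. The estimators $\widehat\mu(\alpha)$ and $\widehat\mu(F)$ attain these rates.*

For $N\le n$, the lower bounds are proved with unconfounded models. Thus, when the cluster size is at least the number of clusters, unit-level confounding costs at most a constant factor over this class.

## 6 Non-monotone outcomes, and direct and indirect effects

For $p\in(0,1)$, let $\lambda(p)\in(0,p)$ solve $\lambda(1-\log\lambda)=p$.

**Proposition 1.** *Let Assumptions 3 and 4 hold, and omit Assumption 2 from the definition of the identified sets. Then*
$$\limsup_n\,\inf\mathcal I_n(\alpha)\le\lambda(m(\alpha)),\qquad\liminf_n\,\sup\mathcal I_n(\alpha)\ge1-\lambda(1-m(\alpha)).$$
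*The same inequalities hold for $\mathcal I_n(F)$ with the right sides integrated against $F$.*

Without monotonicity, an observed rate of $1/2$ in very large clusters is therefore compatible with program means as low as $0.19$ and as high as $0.81$.

PMZ also fix the unit's own treatment. Let $\mu(a;\alpha)$ be the mean of $n^{-1}\sum_jY_j(a,\mathbf A_{-j})$ under $P_{\alpha,L}$. Their direct and indirect effects are $DE(\alpha)=\mu(1;\alpha)-\mu(0;\alpha)$ and $IE(\alpha_1,\alpha_2)=\mu(0;\alpha_2)-\mu(0;\alpha_1)$. As Angrist (2014) explains for linear models, selection can imitate a spillover.

**Proposition 2.** *For all $N$ and $n$, the minimax mean absolute error over $\mathcal P_n$ is at least $1/2-1/n$ for $DE(\alpha)$, and at least $(|\alpha_2-\alpha_1|-1/n)/2$ for $IE(\alpha_1,\alpha_2)$.*

## 7 Discussion

In this model, large clusters and monotonicity can replace measured confounders when the question is what a program achieves overall. They cannot replace them when the effect is to be split into direct and indirect parts.

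There are several limitations. Assumption 1 excludes cluster-level confounding and sorting of units into clusters. The bounds are asymptotic in $n$: with $m(\alpha)=m'(\alpha)=1/2$, the leading term in Theorem 1 is $0.62\,n^{-1/3}$, which offers little protection for the power plant data, where clusters average fewer than ten units. The extremal models use very strong selection and outcomes that depend on the covariates of neighbors. Finally, sharpness refers to the information in $(\pi_k,m_k)$, which for threshold models is all the information in $(\mathbf A,\mathbf Y)$. The bounds remain valid when some covariates are recorded, but we have not determined how much these could narrow them.

# Appendices

## A Representation of the estimands and of the bias

Assumptions 1 and 3 hold throughout, and error terms are uniform over models. An index $k$ is *interior* if $k/n$ lies in a fixed compact subinterval of $(0,1)$.

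Write $A_j=I(\zeta_j\le b+\eta_j)$ with independent standard logistic $\zeta_j$. The distribution function $\Psi$ of $\zeta_j-\eta_j$ is continuous and strictly increasing. Put $V_j=\Psi(\zeta_j-\eta_j)$ and $B=\Psi(b)$. Then the $V_j$ are i.i.d. uniform, $B$ is independent of $(\mathbf V,\mathbf L)$, and $A_j=I(V_j\le B)$.

Let $V_{(k)}$ be the order statistics, with $V_{(0)}=0$ and $V_{(n+1)}=1$. Put $D_k=V_{(k+1)}-V_{(k)}$ and $U_k=V_{(k)}-k/(n+1)$. We use these standard facts (Shorack and Wellner, 1986):

- $D_k=X_k/\sum_{l=0}^nX_l$ for i.i.d. standard exponential $X_l$;
- $E\max_kU_k^2=O(1/n)$, and $P(\max_k|U_k|>\delta)$ is exponentially small for fixed $\delta>0$;
- $\mathbb B_n(t)=\sqrt n\,U_{\lceil nt\rceil}$ converges weakly to $\mathbb B$.

For a random sequence $0\le y_0\le\dots\le y_n\le1$ and an independent uniform $W$, let $K=\min\{k:W\le y_k\}$, with $\min\emptyset=n+1$. Let $T_n=\min(K/n,1)$.

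**Lemma 1.** *Let $y_k=E(\overline Y\mid\mathbf L,S=k)$ and $\mu_k=Ey_k$. Under Assumption 2, $y_k$ is nondecreasing in $k$, and for large $n$:*

*(a)* $\mu_{\lfloor n\alpha-n^{3/5}\rfloor}-e^{-2n^{1/5}}\le\mu(\alpha)\le\mu_{\lceil n\alpha+n^{3/5}\rceil}+e^{-2n^{1/5}}$;

*(b)* $\mu(F)=n^{-1}\sum_kf(k/n)\mu_k+O\big[n^{-1}+n^{-1/2}P\{\operatorname{dist}(T_n,\partial J)\le n^{-1/4}\}\big]$.

**Proof.** Given $\mathbf L$ and $S=k$, the probability of $\mathbf a$ is proportional to $\exp(\sum_ja_j\eta_j)$, whatever the intercept. This conditional law is therefore the same in the data and under $P_{\alpha,L}$. Since $\mathbf A$ is independent of $\mathbf Y(\cdot)$ given $\mathbf L$,
$$\mu(\alpha)=E\sum_ky_kP_{\alpha,L}(S=k).$$
Efron's (1965) theorem states that, for independent log-concave variables such as Bernoulli variables, the mean of a nondecreasing function given their sum is nondecreasing in the sum. Hence $y_k$ is nondecreasing, and (a) follows from Hoeffding's inequality.

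For (b), condition on $\mathbf L$ and let $1\le k\le n$. The map $\alpha\mapsto P_{\alpha,L}(S\ge k)$ is the distribution function of a variable $\alpha_k$, and
$$\int P_{\alpha,L}(S\ge k)\,dF(\alpha)=1-EF(\alpha_k).$$
Hoeffding's inequality gives $P(|\alpha_k-k/n|>x)\le2e^{-2nx^2}$.

Let $p_j=\operatorname{expit}(\xi^\alpha+\eta_j)$. Integrating along $\alpha\in(0,1)$,
$$nE\alpha_k=\sum_j\int P_{\alpha,L}(S\le k-1)\,dp_j,\qquad k=\sum_j\int P_{\alpha,L}(S-A_j\le k-1)\,dp_j.$$
The second identity holds because its integrand is $\partial E\min(S,k)/\partial p_j$. Since
$$\{S-A_j\le k-2\}\subset\{S\le k-1\}\subset\{S-A_j\le k-1\},$$
we get $k-1\le nE\alpha_k\le k$.

Thus $EF(\alpha_k)-F(k/n)$ is always $O(n^{-1/2})$. By Taylor expansion it is $O(1/n)$ when $\operatorname{dist}(k/n,\partial J)>n^{-1/4}$. Also $1-F(k/n)=n^{-1}\sum_{l\ge k}f(l/n)+O(1/n)$. Set $k=K$ and take expectations; the cases $K=0$ and $K=n+1$ are immediate. ∎

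**Lemma 2.** *Let $0\le y_0\le\dots\le y_n\le1$ be any random sequence with $(\mathbf y,\mathbf V)$ independent of $B$. Write $\mu_k=Ey_k$ and $m_k=E(y_k\mid S=k)$. If the weights $d_k$ vanish off the interior indices and $\sum_k|d_{k+1}-d_k|=O(1)$, then*
$$\sum_kd_k(m_k-\mu_k)=E\sum_kd_ky_k\Gamma_k+O(1),\qquad\Gamma_k=n(U_{k+1}-U_k)+\frac{h'}{h}\Big(\frac kn\Big)U_k.$$

**Proof.** Let $H$ be the distribution function of $h$, and $H^*(u)=P(B<u)$. They need not be equal, but by Assumption 3 their first $n$ moments agree.

The indicator of an arc of $\mathbb R/\mathbb Z$ lies between two trigonometric polynomials of degree at most $n$ whose integrals differ by $2/(n+1)$ (Selberg's polynomials; Montgomery, 1994, Chapter 1). Apply this to a symmetric arc, symmetrize the polynomials, and substitute $x=(1-\cos2\pi\theta)/2$. This places the indicator of $[0,u)$ between two algebraic polynomials of degree at most $n$ whose integrals over $[0,1]$ differ by $O(1/n)$. As $h$ is bounded, $\sup|H^*-H|=O(1/n)$.

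Put $h_k=h(k/n)$. Taylor expansion of $H$ now gives, for interior $k$,
$$H^*(V_{(k)})-EH^*(V_{(k)})=h_kU_k+R_k,\qquad E\max_k|R_k|=O(1/n).$$
Since $P(S=k\mid\mathbf y,\mathbf V)=H^*(V_{(k+1)})-H^*(V_{(k)})$,
$$\pi_k(m_k-\mu_k)=E\{y_k(h_{k+1}U_{k+1}-h_kU_k+R_{k+1}-R_k)\}.$$
Multiply by $nd_k/h_k$ and sum over $k$. Three observations finish the proof.

1. The sequence $d_ky_k/h_k$ has total variation $O(1)$. By summation by parts, the terms in $R$ contribute $O(1)$.
2. We have $n\pi_k/h_k=1+O(1/n)$, because $(n+1)\pi_k$ is the mean of $h$ under the Beta$(k+1,n-k+1)$ law.
3. We have $E|n(h_{k+1}U_{k+1}-h_kU_k)/h_k-\Gamma_k|=O(1/n)$. ∎

***Local form.*** Since $E|\Gamma_k-(X_k-1)|=O(n^{-1/2})$, weights supported on $M$ consecutive interior indices satisfy
$$\sum_kd_k(m_k-\mu_k)=E\sum_kd_ky_k(X_k-1)+O(1+Mn^{-1/2}).\tag{A.1}$$
By monotonicity of $y_k$, the random sum is bounded in absolute value by
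$$\Xi=\max_l\Big|\sum_{k\ge l}d_k(X_k-1)\Big|,$$
and Doob's inequality gives $E\Xi^2\le4\sum_kd_k^2$. Taking $d_k=1$ on the $M$ indices,
$$M^{-1}\sum_k d_k(m_k-\mu_k)=O(M^{-1/2}).\tag{A.2}$$
Now $\mu_k$ lies between its averages over the $M$ indices on either side of $k$. If $|m_k-m_{k-1}|=O(1/n)$, taking $M=\lceil n^{2/3}\rceil$ gives
$$\mu_k-m_k=O(n^{-1/3})\quad\text{for interior }k.\tag{A.3}$$

***Global form.*** Let $\mathbb G_n(t)=n^{-1/2}\sum_{k\ge nt}f(k/n)\Gamma_k$. Lemma 2 with $d_k=f(k/n)$ gives
$$n^{-1/2}\sum_kf(k/n)(m_k-\mu_k)=E\,\mathbb G_n(T_n)+O(n^{-1/2}).\tag{A.4}$$
For $t\in J=[u_0,u_1]$,
$$\mathbb G(t)=f(u_1)\mathbb B(u_1)-f(t)\mathbb B(t)+\int_t^{u_1}(fh'/h-f')\,\mathbb B\,du,$$
and $\mathbb G$ is constant on either side of $J$. Summation by parts gives the same formula for $\mathbb G_n$ in terms of $\mathbb B_n$, up to a uniform $o_P(1)$, and shows that $\sup|\mathbb G_n|\le C\sup|\mathbb B_n|$. Hence $(\mathbb B_n,\mathbb G_n)\Rightarrow(\mathbb B,\mathbb G)$, and $\sup|\mathbb G_n|$ is bounded in $L^2$.

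## B Proofs of validity of the bounds

Consider any sequence of models satisfying Assumptions 1–4, with $y_k$ as in Lemma 1.

***Theorem 1.*** Put $\beta=m'(\alpha)$, $k_0=\lceil n\alpha+n^{3/5}\rceil$ and $M=\lceil\ell n^{2/3}\rceil$ for fixed $\ell>0$. Let $d_k=1-(k-k_0)/M$ for $k_0\le k\le k_0+M$, and $d_k=0$ otherwise. This one-sided triangular kernel is familiar from confidence bands for monotone regression (Dümbgen, 2003). It satisfies $\sum d_k\sim M/2$ and $\sum d_k^2\sim M/3$.

By (A.3), replacing $y_k$ by $y_{k_0}$ on the right of (A.1) changes it by at most
$$E\{(y_{k_0+M}-y_{k_0})\Xi\}\le(\mu_{k_0+M}-\mu_{k_0})^{1/2}(E\Xi^2)^{1/2}=o(\sqrt M).$$
The variable $\Sigma_n=-\sum d_k(X_k-1)/(\sum d_k^2)^{1/2}$ has mean zero and variance one, and is asymptotically normal. With $z=-\Phi^{-1}(m(\alpha))$,
$$E(y_{k_0}\Sigma_n)\le E(\Sigma_n-z)_++z\mu_{k_0}\longrightarrow\varphi(z)=\kappa.\tag{B.1}$$
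Therefore
$$\mu_{k_0}\le\frac{\sum d_k\mu_k}{\sum d_k}\le\tilde\mu(\alpha)+n^{-1/3}\Big\{\frac{\beta\ell}3+\frac{2\kappa}{\sqrt{3\ell}}+o(1)\Big\}.$$
At $\ell=(3\kappa^2/\beta^2)^{1/3}$, the braces equal $(3\beta\kappa^2)^{1/3}+o(1)$. Lemma 1(a) transfers the bound to $\mu(\alpha)$. The mirror-image weights to the left of $\lfloor n\alpha-n^{3/5}\rfloor$ give the lower limit.

For the refinement in §3, apply (A.2) to the nondecreasing sequence $y_k^2$. Since $E(y_k^2\mid S=k)\le\sigma^2+m_k^2$, we get $\operatorname{Var}(y_{k_0})\le\sigma^2+o(1)$. The Cauchy–Schwarz inequality then replaces $\kappa$ by $\sigma$ in (B.1).

***Theorem 2.*** By (A.3), $P(T_n\le t)=\mu_{\lfloor nt\rfloor}\to m(t)$ on $(0,1)$. So $T_n\Rightarrow T$, which has no atom on $\partial J$. Lemma 1(b) and (A.4) give
$$\sqrt n\{\tilde\mu(F)-\mu(F)\}=E\,\mathbb G_n(T_n)+o(1).$$
Every subsequence has a further subsequence on which $(\mathbb B_n,T_n)$ converges to a coupling of $\mathbb B$ and $T$. Continuity of $\mathbb G$ and uniform integrability give $E\,\mathbb G_n(T_n)\to E\,\mathbb G(T)$ along it. This limit lies in $[-\mathcal F,\mathcal F]$, since $-\mathbb B$ is also a Brownian bridge.

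Clearly $\mathcal F\le E\max\mathbb G<\infty$. As $\mathbb G$ has nonzero quadratic variation, $\mathbb G(t_1)-\mathbb G(t_2)$ is nondegenerate for some $t_1,t_2\in J$. Take small disjoint intervals around these points with the same probability $p>0$ under $T$. Draw $T$ independently of $\mathbb B$. If it falls in either interval, redraw it from its conditional law on the interval whose $\mathbb G(t_i)$ is larger. This preserves the law of $T$. As the intervals shrink, $E\,\mathbb G(T)/(2p)\to E\max\{\mathbb G(t_1),\mathbb G(t_2)\}>0$. Hence $\mathcal F>0$.

## C Proofs of sharpness of the bounds

In this appendix $B\sim h$.

***C.1 Matching the observed distribution exactly.*** A *rule* is a symmetric, almost everywhere continuous map $\mathbf v\mapsto(y_0(\mathbf v),\dots,y_n(\mathbf v))\in[0,1]^{n+1}$ on $(0,1)^n$. Put $m_k^\circ=E\{y_k(\mathbf V)\mid S=k\}$ and $\mu_k^\circ=Ey_k(\mathbf V)$.

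**Lemma 3.** *Fix $n$, a rule and $\epsilon\in(0,1)$. Suppose that $e_k=m_k-(1-\epsilon)m_k^\circ$ lies in $(0,\epsilon)$ for every $k$. Then there is a sequence of models satisfying Assumption 1, each with exactly the given $(\pi_k,m_k)$, along which every $\mu(\alpha)$ converges to the linear interpolant at $n\alpha$ of*
$$k\mapsto m_k-(1-\epsilon)(m_k^\circ-\mu_k^\circ).$$
*If the rule is nondecreasing in $k$ and $e_k$ is strictly increasing, these are threshold models.*

**Proof.** For $\tau>1$, the bridge distribution of Wang and Louis (2003) is a law for $\eta_j$ under which $(\zeta_j-\eta_j)/\tau$ is standard logistic. It exists because
$$\frac{\tau\sinh\pi t}{\sinh\pi\tau t}=\prod_{l\ge1}\Big\{\tau^{-2}+\frac{1-\tau^{-2}}{1+\tau^2t^2/l^2}\Big\}$$
is a continuous limit of characteristic functions.

Take $L_j=\eta_j$ and $b=\tau\operatorname{logit}B$. Then $V_j=\operatorname{expit}\{(\zeta_j-\eta_j)/\tau\}$, and $S$ has law $(\pi_k)$. The variables $V_j^\tau=\operatorname{expit}(-\eta_j/\tau)$ are functions of the covariates, and $\mathbf V^\tau-\mathbf V\to0$ in probability as $\tau\to\infty$. Hence
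$$e_k^\tau:=m_k-(1-\epsilon)E\{y_k(\mathbf V^\tau)\mid S=k\}\to e_k.$$
For large $\tau$, $\tilde y_k=(1-\epsilon)y_k(\mathbf V^\tau)+e_k^\tau$ lies in $[0,1]$. Under the additional conditions it is nondecreasing in $k$. Set $Y_j(\mathbf a)=I(W\le\tilde y_{|\mathbf a|})$ with an independent uniform $W$. Then $E(\overline Y\mid S=k)=m_k$ exactly.

As $\tau\to\infty$, the gaps between the $\eta_j$ diverge in probability. Under $P_{\alpha,L}$, all propensities except at most one therefore approach $0$ or $1$. So the law of $S$ given $\mathbf L$ converges to the law on $\{\lfloor n\alpha\rfloor,\lceil n\alpha\rceil\}$ with mean $n\alpha$. Since $E\tilde y_k\to(1-\epsilon)\mu_k^\circ+e_k$, the result follows. ∎

Write $\Delta x_k=x_k-x_{k-1}$, with the conventions $x_{-1}=0$ and $x_{n+1}=1$. All the conditions on $e_k$ in Lemma 3 hold if
$$(1-\epsilon)\Delta m_k^\circ<\Delta m_k,\qquad0\le k\le n+1.\tag{C.1}$$
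To verify this, we need the increments of $m^\circ_k$ to within $o(1/n)$.

***C.2 Increments of the observed regression.*** We use two scales:

1. $M=n$ and $s_k=k/n$;
2. $M=n^{2/3}$ and $s_k=(k-n\alpha)/M$.

Let $c:\mathbb R\to\mathbb R^p$ be smooth, with $\int c=0$ and $\int cc^T$ equal to the identity. Let $g$ be a smooth probability density. Suppose both vanish outside a compact interval, which on scale 1 lies in $(0,1)$. Let $\mathcal W$ be the set of $k$ with $s_k$ in that interval, and define
$$Z_n=\sqrt M\,\frac{\sum_kc(s_k)D_k}{\sum_kg(s_k)D_k}=\frac{M^{-1/2}\sum_kc(s_k)X_k}{M^{-1}\sum_kg(s_k)X_k}.$$
Since $\sum_kc(s_k)=O(1)$, $Z_n$ converges in law to a standard normal vector $Z$.

**Lemma 4.** *Let $\psi$ be bounded, with bounded first and second derivatives, and let $z_k=E\{\psi(Z_n)\mid S=k\}$. Then $z_k=E\psi(Z_n)$ for $k\notin\mathcal W$. Moreover, uniformly in $0\le k<n$,*
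$$n(z_{k+1}-z_k)=nM^{-3/2}\,c'(s_k)^TE\nabla\psi(Z)+o(1).$$

**Proof.** We have $z_k=E\{\rho_k\psi(Z_n)\}$, where $\rho_k=r_k/\pi_k$ and $r_k=H(V_{(k+1)})-H(V_{(k)})$.

The statistic $Z_n$ depends only on the proportions $X_l/\sum_{i\in\mathcal W}X_i$ for $l\in\mathcal W$. These are independent of $(\sum_{i\in\mathcal W}X_i,(X_l)_{l\notin\mathcal W})$, which determines $r_k$ for $k\notin\mathcal W$. This proves the first claim, and the second when neither $k$ nor $k+1$ is in $\mathcal W$.

The remaining $k$ are interior, and the estimates below are uniform in them. Let a star denote the result of exchanging $X_k$ and $X_{k+1}$. Then
$$z_{k+1}-z_k=E[\rho_k\{\psi(Z_n^*)-\psi(Z_n)\}]+E\{(\rho_{k+1}^*-\rho_k)\psi(Z_n^*)\}.\tag{C.2}$$
We may ignore the events that $V_{(k)}$ or $V_{(k+2)}$ leaves a small fixed neighborhood of $k/n$, or that $M^{-1}\sum g(s_l)X_l$ or its starred version is below $1/2$. Their probabilities are exponentially small in $M$.

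First, $nr_k=h(k/n)X_k+o_{L^2}(1)$, so $\rho_k=X_k+o_{L^2}(1)$. Next,
$$n^2(r_{k+1}^*-r_k)=n^2\int_0^{D_k}\!\!\int_0^{D_{k+1}}h'(V_{(k)}+x+x')\,dx\,dx'=h'(k/n)X_kX_{k+1}+o_{L^1}(1).$$
Taking expectations gives $n^2(\pi_{k+1}-\pi_k)=h'(k/n)+o(1)$. Combining these,
$$n(\rho_{k+1}^*-\rho_k)=(h'/h)(k/n)\,X_k(X_{k+1}-1)+o_{L^1}(1).$$

In the second expression for $Z_n$, the exchange changes the numerator by $M^{-1/2}\{c(s_{k+1})-c(s_k)\}(X_k-X_{k+1})$. It changes the denominator by $O(M^{-2})|X_k-X_{k+1}|$. The numerator has bounded moments of every order and the denominator tends to one, so
$$M^{3/2}\{\psi(Z_n^*)-\psi(Z_n)\}=(X_k-X_{k+1})\,c'(s_k)^T\nabla\psi(Z_n)+o_{L^2}(1).$$

Deleting terms $k$ and $k+1$ changes $Z_n$ and $Z_n^*$ by $o_P(1)$ and makes them independent of $(X_k,X_{k+1})$. Substitute in (C.2), using $nM^{-3/2}\le1$, $E\{X_k(X_k-X_{k+1})\}=1$ and $E\{X_k(X_{k+1}-1)\}=0$. ∎

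***C.3 Completion of the proof of Theorem 1.*** Fix $0<\theta<(3\beta\kappa^2)^{1/3}$. There is a smooth, compactly supported $\gamma$ with
$$\gamma(0)=-\theta,\qquad\gamma'\le\beta,\qquad\textstyle\int\gamma=0,\qquad\|\gamma\|_2<\kappa.$$
To construct it, start from $(\beta s-\theta)I(-\delta\le s\le\theta/\beta)$. Its only jump is downward, and its squared norm is $(\theta+\beta\delta)^3/(3\beta)<\kappa^2$ for small $\delta>0$. Convolve it with a narrow symmetric smooth density. Then add a low, wide bump with disjoint support to make the integral zero.

Use scale 2 with $c=\gamma/\|\gamma\|_2$. Put $q=\|\gamma\|_2/\kappa<1$ and
$$\psi(z)=\Phi\left(\frac{\Phi^{-1}(m(\alpha))+qz}{\sqrt{1-q^2}}\right).$$
Then $E\psi(Z)=m(\alpha)$ and $E\psi'(Z)=\|\gamma\|_2$. Lemma 4, followed by summation over the $O(M)$ indices of $\mathcal W$, gives
$$n(z_{k+1}-z_k)=\gamma'(s_k)+o(1),\qquad z_k-E\psi(Z_n)=n^{-1/3}\{\gamma(s_k)+o(1)\}.$$

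Let $k_-=\min\mathcal W-1$ and $k_+=\max\mathcal W+1$. For large $n$, the following rule is nondecreasing:
$$y_k=\begin{cases}\psi(Z_n)\,m_k/m_{k_-},&k\le k_-,\\ \psi(Z_n),&k_-\le k\le k_+,\\ 1-\{1-\psi(Z_n)\}(1-m_k)/(1-m_{k_+}),&k\ge k_+.\end{cases}$$
For $k\le k_-$ or $k>k_+$, the exact identity in Lemma 4 gives $\Delta m_k^\circ=\{1+o(1)\}\Delta m_k$. For the other $k$,
$$n\Delta m_k^\circ\le\beta+o(1)=n\Delta m_k+o(1).$$
So (C.1) holds for any fixed $\epsilon$ and all large $n$.

At the integers adjacent to $n\alpha$, we have $m_k^\circ-\mu_k^\circ=-n^{-1/3}\{\theta+o(1)\}$. Lemma 3 therefore yields threshold models with
$$\mu(\alpha)=\tilde\mu(\alpha)+\{(1-\epsilon)\theta+o(1)\}n^{-1/3}.$$
Let $\epsilon\downarrow0$ and $\theta\uparrow(3\beta\kappa^2)^{1/3}$. Replacing $\gamma(s)$ by $-\gamma(-s)$ gives the lower endpoint. ∎

***C.4 Completion of the proof of Theorem 2.*** Fix $\epsilon\in(0,1)$ and a coupling with $E\,\mathbb G(T)>\mathcal F-\epsilon$. Partition $[0,1]$ into finitely many intervals $C_i$ of positive length, so fine that the largest oscillation of $\mathbb G$ on an interval has mean below $\epsilon$. Choose $t_i\in C_i$ and put $P_i=P(T\in C_i)>0$. Then
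$$E\sum_iP(T\in C_i\mid\mathbb B)\,\mathbb G(t_i)>\mathcal F-2\epsilon.$$

The mean-zero subspace of $L^2(0,1)$ has an orthonormal basis $c_1,c_2,\dots$ of smooth, compactly supported functions. The variables $\int c_l\,d\mathbb B$ are i.i.d. standard normal and determine $\mathbb B$. Let $Z$ consist of the first $p$ of them. By martingale convergence, $P(T\in C_i\mid Z)\to P(T\in C_i\mid\mathbb B)$ in $L^2$ as $p\to\infty$. Take $p$ large and convolve these functions of $Z$ with a narrow Gaussian density. This gives $\psi_i\ge0$, with bounded derivatives and $\sum_i\psi_i=1$, such that
$$E\psi_i(Z)<(1+\epsilon)P_i,\qquad E\sum_i\psi_i(Z)\mathbb G(t_i)>\mathcal F-3\epsilon.$$

Let $\mathcal K_i=\{0\le k\le n+1:\min(k/n,1)\in C_i\}$, so that $\sum_{k\in\mathcal K_i}\Delta m_k\to P_i$. Let $Q_i$ be the distribution function of the law proportional to $\Delta m_k$ on $\mathcal K_i$. On scale 1 with $c=(c_1,\dots,c_p)^T$, take the nondecreasing rule
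$$y_k=\sum_i\psi_i(Z_n)Q_i(k).$$
By Lemma 4, $E\{\psi_i(Z_n)\mid S=k\}$ has increments $o(1/n)$, and hence equals $E\psi_i(Z)+o(1)$ uniformly. Since $n\Delta m_k$ is bounded away from zero,
$$\Delta m_k^\circ=\{E\psi_i(Z)/P_i+o(1)\}\Delta m_k\qquad\text{for }k\in\mathcal K_i.$$
Thus (C.1) holds for large $n$.

For this rule, $P(T_n\in C_i\mid\mathbf V)=\psi_i(Z_n)$. Also $Z_n=\sqrt n\sum_kc(k/n)(U_{k+1}-U_k)+o_P(1)$, so $(Z_n,\mathbb G_n)\Rightarrow(Z,\mathbb G)$. Hence $\liminf E\,\mathbb G_n(T_n)\ge\mathcal F-4\epsilon$. Apply (A.4) to the rule, and integrate the conclusion of Lemma 3 against $F$. We obtain threshold models with
$$\mu(F)\le\tilde\mu(F)-\{(1-\epsilon)(\mathcal F-4\epsilon)+o(1)\}n^{-1/2}.$$
Let $\epsilon\downarrow0$. Replacing $\psi_i(z)$ by $\psi_i(-z)$ gives the upper endpoint. ∎

## D Proofs of the results in §5 and §6

**Proof of Theorem 3.** *Upper bounds.* Lemma 1, (A.3) and (A.4) give, uniformly over $\mathcal P_n$,
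$$\mu(\alpha)-\tilde\mu(\alpha)=O(n^{-1/3}),\qquad\mu(F)-\tilde\mu(F)=O(n^{-1/2}).$$
Each interval $C$ used by the estimators has length $\delta\asymp\nu^{-1/3}$ or $\delta\asymp\nu^{-1/2}$. Since $\pi_k\asymp1/n$ for interior $k$, the number $N_C$ of clusters with $S/n\in C$ is binomial with mean of order $N\delta$. Therefore $P(N_C=0)\le e^{-cN\delta}$ for some $c>0$, and $E\{I(N_C>0)/N_C\}=O(1/(N\delta))$.

Condition on the treatment counts of all clusters. For disjoint nonempty cells, the $\widehat m(C)$ are independent and have variances at most $1/N_C$. Their means are within $O(\delta)$ of $\tilde\mu(u)$ for $u\in C$. So the mean absolute error of $\widehat\mu(\alpha)$ about $\tilde\mu(\alpha)$ is $O\{\delta+(N\delta)^{-1/2}\}=O(\nu^{-1/3})$. Since $\sum_lF(C_l)^2=O(\delta)$, that of $\widehat\mu(F)$ about $\tilde\mu(F)$ is $O(\delta+N^{-1/2})=O(\nu^{-1/2})$.

*Lower bounds.* Let $m(t)=(1+2t)/4$. If $n\le N$, apply Theorems 1 and 2 with $m_k=m(k/n)$. They give pairs of threshold models in $\mathcal P_n$ with identical observed laws, whose estimands differ by order $n^{-1/3}$ and $n^{-1/2}$ respectively.

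If $N\le n$, take $\eta=0$, $b=\operatorname{logit}B$ and $Y_j(\mathbf a)=I\{W\le m(|\mathbf a|/n)\}$. Adding $N^{-1/2}/8$ to $m$ changes $\mu(F)$ by that amount. Adding instead $(N^{-1/3}-|t-\alpha|)_+/8$ changes $\mu(\alpha)$ by at least
$$(N^{-1/3}-n^{-1/2}/2)/8\ge N^{-1/3}/16.$$
All three models lie in $\mathcal P_n$. Since $\pi_k\le\sup h/(n+1)$, each perturbation has Kullback–Leibler divergence $O(1/N)$ per cluster. Le Cam's two-point inequality completes the proof. ∎

**Proof of Proposition 1.** Take $B\sim h$ and the rule $y_k=I(nD_k>x_k)$, with $x_k$ chosen so that $m_k^\circ=m_k$. Then $e_k=\epsilon m_k$, so Lemma 3 applies for every $\epsilon$ once $n$ is large.

Let $k/n\to u\in(0,1)$. Both $nD_k-X_k$ and $\rho_k-X_k$ tend to zero in $L^1$. Hence
$$P(nD_k>x)\to e^{-x},\qquad P(nD_k>x\mid S=k)\to(1+x)e^{-x}.$$
It follows that $\mu_k^\circ\to\lambda(m(u))$. The rule $I(nD_k\le x_k)$, calibrated in the same way, gives $1-\lambda(1-m(u))$. Let $\epsilon\downarrow0$, and use dominated convergence for $F$. ∎

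**Proof of Proposition 2.** Use the treatment model from the proof of Lemma 3, and rank the units by decreasing $\eta_j$. Compare
$$Y_j(\mathbf a)=a_j\qquad\text{with}\qquad Y_j(\mathbf a)=I\{\operatorname{rank}(j)\le|\mathbf a|\}.$$
Both have $\overline Y(\mathbf a)=|\mathbf a|/n$, so both lie in $\mathcal P_n$. As $\tau\to\infty$, the treated units are the highest ranked with probability tending to one. The total variation distance between the two laws of the $N$ observed clusters therefore tends to zero.

In the first model, $DE=1$ and $IE=0$. In the second, when the $k$ highest-ranked units are treated, $n^{-1}\sum_jY_j(a,\mathbf A_{-j})$ equals $(k-1)_+/n$ for $a=0$ and $\min(k+1,n)/n$ for $a=1$. In the limit,
$$\alpha-1/n\le\mu(0;\alpha)\le\alpha\le\mu(1;\alpha)\le\alpha+1/n.$$
The two-point inequality gives both bounds. ∎
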